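\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HGH}{H\backslash G/H}

\title{Positive Decompositions of Invariant Kernels\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many natural kernels on curved spaces fail to be positive definite. They can
still be used for learning, in a reproducing kernel Krein space, if they are
differences of positive definite kernels. Da Costa, Mostajeran, Ortega, and Said
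proved that a smooth invariant kernel on a Riemannian homogeneous space of a
unimodular Lie group is such a difference whenever its iterated Laplacians are
square integrable. Their proof rests on Bernstein-type theorems obtained from
non-commutative Fourier series and heat kernel estimates. We give a short,
self-contained proof from integration by parts, the Riesz representation theorem,
and polarization. It treats compact and non-compact spaces together, needs no
unimodularity, and gives a formula for the decomposition.
\end{abstract}

\tableofcontents

\section{Introduction}
Kernel methods turn the search for a function into linear algebra. They usually
require a positive definite (PD) kernel, and on a manifold this can rule out even
the geodesic Gaussian \citep{feragen}. A more flexible framework was proposed by
\citet{ong}, who work in a reproducing kernel Krein space. By a result of
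\citet{schwartz}, such a space exists exactly when the kernel has a
\emph{PD decomposition} $k=k_+-k_-$ with $k_\pm$ PD. One would therefore like to
read the existence of a decomposition off the regularity of $k$. An early result
of this kind, for $C^3$ kernels on an interval, is due to \citet{alpay}.

For homogeneous spaces, such a criterion is the main theorem of
\citet[second theorem of Section~5.1]{dmos}. Let $G$ be a connected unimodular
Lie group and $H$ a compact subgroup, and give $G/H$ the metric induced by a
left-invariant, right-$H$-invariant metric on $G$. The theorem says that a smooth
$H$-invariant function $\tilde f$ on $G/H$ with $\Delta^j\tilde f\in L^2(G/H)$
for all $j\geq0$ is a linear combination of continuous $H$-invariant PD functions.

Their proof, the only one we know of, lifts $\tilde f$ to $G$. It compares the
two Laplacians through the geometry of Riemannian submersions, and uses
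unimodularity to write the one on $G$ as a sum of squares. It then quotes a
Bernstein-type theorem on the group, and finally returns to $G/H$ by averaging.
Most of the work lies in the quoted theorem. For compact $G$ it comes from Fourier
series on the group \citep{sugiura,gaudrypini}. For non-compact $G$ it is the
theorem of \citet{gmp}, which embeds certain Besov spaces in the Fourier algebra
using estimates on the heat kernel for small and large times.

We prove the theorem directly on $G/H$. The value of a function at one point is
bounded by the $L^2$ norms of its iterated Laplacians, so it is an inner product
with a fixed vector. Moving the point by $G$ exhibits $\tilde f$ as a matrix
coefficient of a unitary representation, and polarization finishes the proof.
This approach has three advantages.
\begin{enumerate}
\item \emph{It is elementary.} There is a single estimate, which takes place in
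one coordinate chart and is proved here in full by calculus. We need no Fourier
analysis, heat kernel, spectral theorem, or theory of Besov or Sobolev spaces.
\item \emph{It needs no reductions.} We do not lift to $G$, average over $H$, or
distinguish between compact and non-compact groups.
\item \emph{It proves slightly more.} The group need not be unimodular or
connected, and the two parts $k_\pm$ are given by a formula.
\end{enumerate}

The ingredients are classical, and our contribution is to notice that they
suffice. The estimate is a crude form of interior elliptic regularity, proved by
Caccioppoli's cutoff argument (see \citealp[Section~6.3]{evans}). The continuity
of point evaluation on smooth vectors of induced representations goes back to
\citet{blattner} and \citet{poulsen}. A closely related device writes a test
function on a Lie group as a finite sum of convolutions; see the introduction of
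\citet{dixmier}. In the kernel literature, \citet{devito} deduce from embedding
theorems that Sobolev spaces of high order on manifolds of bounded geometry have
reproducing kernels, and our fixed vector plays the role of such a kernel.
Polarization of matrix coefficients is basic to the theory of the
Fourier-Stieltjes algebra \citep{eymard}.

\paragraph{Paper organization and contributions:} Section~\ref{sec:kernels} fixes
the terminology and records the polarization step. In Section~\ref{sec:main} we
prove the estimate and deduce the main result, Theorem~\ref{thm:main}. As an
application, we recover the PD decomposition of the Gaussian kernel on non-compact
symmetric spaces. \citet{dmos} also prove, by Zorn's lemma and projection-valued
measures, that decompositions descend from $G$ to $\HGH$ for any closed subgroup
$H$. We do not need this result, but Appendix~\hyperref[app:descent]{A} gives a
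short proof of it too.

\section{Invariant Kernels and Unitary Representations}\label{sec:kernels}
\subsection{Kernels and functions on double cosets}
Throughout, $G$ is a locally compact group and $H$ is a closed subgroup. We write
$X=G/H$ and $o=eH$. A function on $\HGH$ is identified with a function $f$ on $G$
that is \emph{bi-invariant}, meaning $f(hgh')=f(g)$ for $h,h'\in H$. It also
corresponds to the $H$-invariant function $\tilde f(go)=f(g)$ on $X$. These
identifications preserve continuity, by definition of the quotient topologies.

\begin{definition}
A function $f:G\to\C$ is Hermitian if $f(g^{-1})=\overline{f(g)}$ for all $g$. It
is PD if
$$\sum_{i,j}\overline{c_i}c_jf(g_i^{-1}g_j)\geq0$$
for all finite families $g_i\in G$, $c_i\in\C$. We denote by $B_+(\HGH)$ the set
of continuous bi-invariant PD functions, and by $B_\R(\HGH)$ and $B_\C(\HGH)$ its
real and complex spans. For $H=\{e\}$ we write $B_+(G)$, $B_\R(G)$, $B_\C(G)$.
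\end{definition}

A \emph{kernel} on $X$ is a map $k:X\times X\to\C$ with
$k(y,x)=\overline{k(x,y)}$. It is PD if all matrices $(k(x_i,x_j))_{i,j}$ are
positive semidefinite, and \emph{invariant} if $k(gx,gy)=k(x,y)$ for all $g\in G$.
The formula
\begin{equation}\label{eq:dictionary}
k(go,g'o)=f(g^{-1}g')
\end{equation}
matches invariant kernels with Hermitian bi-invariant functions, and $k$ is PD
exactly when $f$ is. Thus $f\in B_\R(\HGH)$ says that $k$ is a difference of two
continuous invariant PD kernels. Note that $\tilde f=k(o,\cdot)$.

\subsection{Positive decompositions from fixed vectors}
Inner products are linear in the first argument. A unitary representation $\pi$ of
$G$ on a Hilbert space $V$ is always assumed strongly continuous. A vector $z\in V$
is \emph{$H$-fixed} if $\pi(h)z=z$ for all $h\in H$.

\begin{lemma}\label{lem:polar}
Let $f(g)=\langle v,\pi(g)w\rangle$, where $\pi$ is a unitary representation and
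$v,w$ are $H$-fixed. Then $f\in B_\C(\HGH)$. If $f$ is Hermitian, then
$f\in B_\R(\HGH)$.
\end{lemma}
\begin{proof}
For $H$-fixed $z$, the function $\varphi_z(g)=\langle z,\pi(g)z\rangle$ is
continuous and bi-invariant. It is PD because
$$\sum_{i,j}\overline{c_i}c_j\varphi_z(g_i^{-1}g_j)
=\Big\|\sum_i\overline{c_i}\,\pi(g_i)z\Big\|^2.$$
The first claim is now the polarization identity
$$4f=\varphi_{v+w}-\varphi_{v-w}+i\varphi_{v+iw}-i\varphi_{v-iw}.$$
If $f$ is Hermitian, then $\langle w,\pi(g)v\rangle=\overline{f(g^{-1})}=f(g)$, so
expanding gives
\begin{equation}\label{eq:real}
4f=\varphi_{v+w}-\varphi_{v-w}.
\end{equation}
This proves the second claim.
\end{proof}

\section{Positive Decompositions on Homogeneous Spaces}\label{sec:main}
By Lemma~\ref{lem:polar}, our task is to find $\pi$, $v$ and $w$. The vector $w$
will represent evaluation at $o$, so we first show that this functional is bounded.

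\subsection{A bound for point evaluation}
No group is involved in this step. We write $\Delta=\operatorname{div}\nabla$ for
the Laplace-Beltrami operator, and take $L^2$ norms with respect to the Riemannian
volume.

\begin{lemma}\label{lem:eval}
Let $o$ be a point of an $n$-dimensional Riemannian manifold $X$. There is a
constant $C$ such that, for all smooth $u:X\to\C$,
$$|u(o)|\leq C\sum_{j=0}^n\|\Delta^ju\|_{L^2(X)}.$$
\end{lemma}
\begin{proof}
We may assume that $n\geq1$ and that $u$ is real. Choose coordinates centered at
$o$, and a smooth $\eta:X\to[0,1]$ with $\eta(o)=1$ whose support $S$ is a compact
subset of the chart. Write $\|\cdot\|$ for the norm of $L^2(S)$, and $\lesssim$
for inequality up to a constant factor independent of $u$. On $S$, the Riemannian
metric and volume are comparable to the Euclidean ones. Consider the finite
quantities
$$N_r(u)=\sum_{|\alpha|\leq r}\|\eta^r\partial^\alpha u\|,
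\qquad\text{so that}\quad N_0(u)=\|u\|.$$
We will show that
\begin{equation}\label{eq:steps}
\text{(I)}\quad|u(o)|\lesssim N_n(u),\qquad\qquad
\text{(II)}\quad N_{r+1}(u)\lesssim N_r(u)+N_r(\Delta u).
\end{equation}
Iterating (II) gives $N_n(u)\lesssim\sum_{j=0}^n\|\Delta^ju\|$, and the lemma then
follows from (I).

\medskip\noindent
I: By the fundamental theorem of calculus in each variable,
$$u(o)=\int_{(-\infty,0]^n}\partial_1\cdots\partial_n(\eta^{2n}u)\,dx.$$
Every derivative of $\eta^{2n}$ of order at most $n$ is $\eta^n$ times a bounded
function. The Leibniz rule and the Cauchy-Schwarz inequality on $S$ give (I).

\medskip\noindent
II: Let $z=\partial^\alpha u$ with $|\alpha|\leq r$. The vector field
$\eta^{2r+2}z\nabla z$ has compact support, so its divergence integrates to zero.
That is,
$$\|\eta^{r+1}\nabla z\|^2=-\int_S\eta^rz\,
\Big(\eta^{r+2}\Delta z+(2r+2)\,\eta^{r+1}\nabla\eta\cdot\nabla z\Big)
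\,d\mathrm{vol}.$$
Now $\Delta z=\partial^\alpha\Delta u+Pu$, where
$P=\Delta\partial^\alpha-\partial^\alpha\Delta$. The top-order terms of $P$ cancel,
so $P$ has order at most $r+1$, and its coefficients are bounded on $S$. Hence the
expression in large parentheses has norm $\lesssim N_r(\Delta u)+N_{r+1}(u)$, and
Cauchy-Schwarz yields, for each $i$,
$$\|\eta^{r+1}\partial_i\partial^\alpha u\|^2
\lesssim N_r(u)\big(N_r(\Delta u)+N_{r+1}(u)\big).$$
This covers every term of $N_{r+1}(u)$ except $\|\eta^{r+1}u\|$, whose square is
at most $N_r(u)N_{r+1}(u)$. Therefore
$$N_{r+1}(u)^2\lesssim N_r(u)\big(N_r(\Delta u)+N_{r+1}(u)\big).$$
If $N_{r+1}(u)\leq N_r(\Delta u)$, then (II) holds. Otherwise the last factor is
at most $2N_{r+1}(u)$, and dividing by $N_{r+1}(u)$ gives
$N_{r+1}(u)\lesssim N_r(u)$.
\end{proof}

\subsection{The sufficient condition for positive decomposability}
We can now state and prove the main result.

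\begin{theorem}\label{thm:main}
Let $G$ be a Lie group and $H$ a closed subgroup. Suppose $X=G/H$ has dimension $n$
and carries a $G$-invariant Riemannian metric. Let $\tilde f:X\to\C$ be smooth and
$H$-invariant, with $\Delta^j\tilde f\in L^2(X)$ for $0\leq j\leq n$. Then
$f(g)=\tilde f(go)$ belongs to $B_\C(\HGH)$. If $f$ is Hermitian, it belongs to
$B_\R(\HGH)$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the space of smooth $u:X\to\C$ for which
$$Du:=(u,\Delta u,\dots,\Delta^nu)\in L^2(X)^{n+1},$$
and let $V$ be the closure of $D\mathcal E$ in $L^2(X)^{n+1}$. Since $G$ acts by
isometries, translation $(\pi(g)u)(x)=u(g^{-1}x)$ is unitary on $L^2(X)$ and
commutes with $\Delta$. It is strongly continuous, as one checks on the dense
subspace $C_c(X)$. Acting on each component, it therefore defines a unitary
representation $\pi$ on $V$ with $\pi(g)Du=D\pi(g)u$.

By Lemma~\ref{lem:eval}, $Du\mapsto u(o)$ is a bounded linear functional on
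$D\mathcal E$. The Riesz representation theorem gives a unique $w\in V$ with
$u(o)=\langle Du,w\rangle$ for all $u\in\mathcal E$. Replacing $u$ by
$\pi(g^{-1})u$, we obtain
\begin{equation}\label{eq:reproduce}
u(go)=\langle Du,\pi(g)w\rangle\qquad\text{for all }u\in\mathcal E,\ g\in G.
\end{equation}
For $h\in H$ we have $ho=o$, so \eqref{eq:reproduce} and the uniqueness of $w$
give $\pi(h)w=w$. The vector $v=D\tilde f$ is also $H$-fixed, because $\tilde f$
is $H$-invariant. Taking $u=\tilde f$ in \eqref{eq:reproduce} gives
$f(g)=\langle v,\pi(g)w\rangle$, and Lemma~\ref{lem:polar} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the theorem of \citet{dmos} recalled in the
introduction. Their metric on $G/H$ is $G$-invariant. Its volume is thus a constant
multiple of the Haar measure on $G/H$ that they use, since invariant Radon measures
on $G/H$ are unique up to scale \citep[Section~2.6]{folland}. The case $H=\{e\}$
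gives their statement for Lie groups with a left-invariant metric, which is the
step they take from the harmonic analysis literature. We make no claim to the finer
Besov space results of \citet{gmp}, which are not part of either statement.
\end{remark}

\begin{remark}
For an invariant kernel $k$ such that $\tilde f=k(o,\cdot)$ satisfies the
hypotheses, \eqref{eq:dictionary} and \eqref{eq:real} give $k=k_+-k_-$ with
$$k_\pm(go,g'o)=\tfrac14\big\langle\pi(g)(D\tilde f\pm w),\,
\pi(g')(D\tilde f\pm w)\big\rangle.$$
The vector $w$ depends only on the space, so the same $w$ serves for all kernels.
\end{remark}

\begin{remark}
We chose the range $j\leq n$ to keep Lemma~\ref{lem:eval} elementary. It can be
shortened with two textbook facts \citep[Sections~6.3.1 and~5.6.3]{evans}. For
small coordinate balls $B'\Subset B$ around $o$, one has
$\|u\|_{W^{r+2,2}(B')}\lesssim\|\Delta u\|_{W^{r,2}(B)}+\|u\|_{L^2(B)}$, and
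$|u(o)|\lesssim\|u\|_{W^{s,2}(B')}$ for integers $s>n/2$. Applying the first $m$
times gives Lemma~\ref{lem:eval} with $j\leq m$, for any integer $m>n/4$. The proof
of Theorem~\ref{thm:main} then runs with $Du=(u,\dots,\Delta^mu)$, and only needs
$\Delta^j\tilde f\in L^2(X)$ for $j\leq m$.
\end{remark}

\begin{example}
If $X$ is compact, the integrability conditions are automatic. Every smooth
invariant kernel on $X$ is then a difference of continuous invariant PD kernels.
\end{example}

The main non-compact application in \citet{dmos} is to symmetric spaces, where the
hypotheses are checked with root systems and the radial part of the Laplacian.
Normal coordinates are enough for this. The statement below covers the symmetric
spaces of non-compact type, as well as the symmetric positive definite matrices
with the affine-invariant metric.

\begin{corollary}
Let $X=G/H$ be as in Theorem~\ref{thm:main}, and suppose it is a simply connected
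symmetric space of non-positive curvature, with distance $d$. Let
$\psi:[0,\infty)\to\C$ be smooth, with $\psi^{(j)}(t)=O(e^{-c_jt})$ for each
$j\geq0$ and some $c_j>0$. Then $f(g)=\psi(d(o,go)^2)$ belongs to $B_\C(\HGH)$, and
to $B_\R(\HGH)$ if $\psi$ is real. In particular,
$\exp(-\lambda d(\cdot,\cdot)^2)$ is a difference of continuous invariant PD
kernels for every $\lambda>0$.
\end{corollary}
\begin{proof}
By the Cartan-Hadamard theorem, normal coordinates $Y\in T_oX\cong\R^n$ are global,
and $\tilde f=\psi(|Y|^2)$ in them. Let $R$ be the curvature tensor and put
$T_YZ=-R(Z,Y)Y$. The operator $T_Y$ is symmetric, quadratic in $Y$, and positive
semidefinite because the curvature is non-positive. Since $R$ is parallel, the
Jacobi equation along $t\mapsto\exp_o(tY)$ reads $J''=T_YJ$ in a parallel frame.
Solving it shows that the metric has matrix $A(Y)^2$, where
$$A(Y)=\sum_{j\geq0}\frac{T_Y^j}{(2j+1)!}\geq I$$
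(see also \citealp[Chapter~IV, Theorem~4.1]{helgason}).

The series defines an entire function on $\C^n$ of norm at most $e^{C|Y|}$. By
Cauchy's estimates, each derivative of $A$ grows at most exponentially on $\R^n$.
So does each derivative of $A^{-1}$, since $\|A^{-1}\|\leq1$ and
$\partial_iA^{-1}=-A^{-1}(\partial_iA)A^{-1}$. The volume density $\det A$ and the
coefficients of
$$\Delta u=\det(A^{-1})\sum_{i,l}\partial_i\big(\det(A)\,(A^{-2})_{il}\,
\partial_lu\big)$$
are polynomials in the entries of $A$, $A^{-1}$ and their derivatives. The same is
then true of the coefficients of each $\Delta^j$, so all of these grow at most
exponentially. On the other hand, each derivative of $\psi(|Y|^2)$ is
$O(e^{-c|Y|^2})$ for some $c>0$. Hence $|\Delta^j\tilde f|^2\det A$ is integrable
on $\R^n$, and Theorem~\ref{thm:main} applies. If $\psi$ is real, then $f$ is
Hermitian because $d(o,g^{-1}o)=d(o,go)$.
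\end{proof}

\section{Conclusion}
The PD decomposability of regular invariant kernels comes down to one local fact:
finitely many powers of the Laplacian control the value of a function at a point.
The group carries this fact to every other point, and Hilbert space geometry
supplies the decomposition. As a result, this foundation for Krein space learning
on homogeneous spaces does not depend on the structure theory or the Fourier
analysis of the group.

\appendix
\section*{Appendix A.}\phantomsection\label{app:descent}
Here we give a short proof of the descent theorem of
\citet[Section~5 and Appendix~C]{dmos}. We obtain fixed vectors by minimizing the
norm over an invariant convex set, as in the ergodic theorem of \citet{alaoglu}.
See \citet{burckel} for a related way of averaging a representation over a subgroup
without assuming amenability.

We use the Gelfand-Naimark-Segal construction \citep[Section~3.3]{folland}: every
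continuous PD function on a locally compact group has the form
$g\mapsto\langle\pi(g)z,z\rangle$ for a unitary representation $\pi$ and a vector
$z$. Applied to the complex conjugate, it also gives the form
$g\mapsto\langle z,\pi(g)z\rangle$.

\begin{theorem}
Let $H$ be a closed subgroup of a locally compact group $G$. The bi-invariant
elements of $B_\C(G)$ are exactly those of $B_\C(\HGH)$, and the bi-invariant
elements of $B_\R(G)$ are exactly those of $B_\R(\HGH)$.
\end{theorem}
\begin{proof}
One inclusion holds by definition in each case. For the other, let
$f=\sum_ja_j\langle z_j,\pi_j(\cdot)z_j\rangle\in B_\C(G)$ be bi-invariant. Taking
$\pi=\bigoplus_j\pi_j$, $v=(a_jz_j)_j$ and $w=(z_j)_j$, we have
$f=\langle v,\pi(\cdot)w\rangle$. The set
$$\{v':\langle v',\pi(g)w\rangle=f(g)\text{ for all }g\in G\}$$
is non-empty, closed and convex. It is stable under $\pi(h)$ for $h\in H$, because
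$f(h^{-1}g)=f(g)$. Its unique element $v_0$ of least norm is therefore $H$-fixed.
In the same way, because $f(gh)=f(g)$, the element $w_0$ of least norm in
$$\{w':\langle v_0,\pi(g)w'\rangle=f(g)\text{ for all }g\in G\}$$
is $H$-fixed. So $f=\langle v_0,\pi(\cdot)w_0\rangle\in B_\C(\HGH)$ by
Lemma~\ref{lem:polar}. If $f\in B_\R(G)$, the $a_j$ can be taken real. Then $f$ is
Hermitian, and the same lemma gives $f\in B_\R(\HGH)$.
\end{proof}

\end{document}
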